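# A Short Proof of the Consistency and Efficiency of Monte Carlo Maximum Likelihood for Latent Variable Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Monte Carlo Maximum Likelihood (MCML) replaces the intractable likelihood of a latent variable model by an importance sampling average. Douc, Cappé, Moulines and Robert proved that the resulting estimator is strongly consistent and asymptotically efficient when the number of simulations grows at a sufficient exponential rate with the sample size. We give a simpler proof, with the same threshold for the rate and fewer hypotheses. Once weighted by the normalized likelihood, the mean simulation error is exponentially small throughout the parameter space. A one-line comparison then shows that the MCML estimator almost maximizes the exact likelihood, and both conclusions follow. We also shorten the proof of consistency under consistent initialization, and allow the initial value to depend on the data.

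**Keywords**

Asymptotic Efficiency, Importance Sampling, Latent Variables, Monte Carlo Maximum Likelihood

**Running Headline**

A Short Proof of the Convergence of MCML

## 1 Introduction

The MCML method of Geyer and Thompson (1992) simulates $s$ copies of the latent variables at one parameter value $\varphi$, and reweights them to approximate the whole likelihood function. Geyer (1994) established its convergence as $s\to\infty$ for fixed data. Douc, Cappé, Moulines and Robert (2002), henceforth DCMR, let the number $n$ of observations grow as well. Their main convergence result, stated as their Theorems 4 and 5, is that $s_n=e^{n\gamma}$ simulations give a strongly consistent and asymptotically efficient estimator whenever $\gamma$ exceeds an explicit constant $\delta$. We reprove this result and its companion for consistent initialization, their Theorem 7. Their covariance expansions (Theorems 3 and 6) are separate computations, which we neither use nor revisit.

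We know of no other proof for this sampling scheme. Sung and Geyer (2007), Miasojedow *et al.* (2016) and Chérief-Abdellatif *et al.* (2025) also let both sample sizes grow, but they approximate each factor of the likelihood separately, which leads to different estimators.

DCMR study the ratio $Q_n$ of the simulated to the exact likelihood in five lemmas, which make up three separate analyses. They bound $n^{-1}\log Q_n$ from above on the parameter space, show that $Q_n\to1$ at the true value, and then show that $Q_n\to1$ uniformly near that value. The last step encloses $Q_n$ between two families of brackets. Controlling the means and variances of these brackets takes three further uniform laws of large numbers and an extra hypothesis.

We replace these analyses by one pointwise estimate and one comparison. If $L_n$ is the likelihood divided by its maximum, then $L_n(\theta)|Q_n(\theta)-1|$ has exponentially small mean for every $\theta$ (Lemma 1). We cover the parameter space by small balls and use this estimate only at the point of highest exact likelihood in each ball. This bounds $L_n$ from below at the MCML estimator (Lemma 2). No brackets occur, and the only uniform law of large numbers we invoke is the usual one for the exact log-likelihood.

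Several ingredients are borrowed. The factorization through $Q_n$, the use of finite covers and the conditional Borel–Cantelli argument come from DCMR. The truncation in Lemma 1 is classical. Chatterjee and Diaconis (2018) use it for importance sampling, truncating on the size of the weight, whereas we truncate on the Hölder constant of its logarithm. That near-maximizers of the likelihood behave like the maximizer is also classical (Wald, 1949; van der Vaart, 1998, Chapter 5), and is applied to approximate likelihoods by Douc, Moulines and Rydén (2004, Section 8).

Section 2 sets the notation and Section 3 shows the idea on an example. Sections 4 and 5 state the results. The whole proof of the main result is in Appendix A.

## 2 Exact and simulated likelihoods

### 2.1 The MCML estimator

Let $f(y,z;\theta)$, $\theta\in\Theta\subset\mathbb R^d$, be positive probability densities for an observation $y$ and a latent variable $z$. Put
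$$g(y;\theta)\triangleq\int f(y,z;\theta)\,\mu(dz),\qquad p(z|y;\theta)\triangleq f(y,z;\theta)/g(y;\theta).$$
The observations $Y_1,Y_2,\dots$ are i.i.d. with density $g(\cdot;\theta_*)$, where $\theta_*\in\Theta$, and $E$ denotes expectation under their law. The likelihood and its normalized version are
$$g_n(\theta)\triangleq\prod_{i=1}^n g(Y_i;\theta),\qquad L_n(\theta)\triangleq g_n(\theta)/g_n(\hat\theta_n)\in(0,1],$$
where $\hat\theta_n$ maximizes $g_n$.

Fix $\varphi\in\Theta$. Given the observations, draw $s_n$ independent copies of a vector $(Z_1,\dots,Z_n)$ with density $\prod_i p(z_i|Y_i;\varphi)$. A superscript $k$ refers to the $k$th copy. Set
$$W_n(\theta)\triangleq\prod_{i=1}^n\frac{p(Z_i|Y_i;\theta)}{p(Z_i|Y_i;\varphi)},\qquad Q_n(\theta)\triangleq\frac1{s_n}\sum_{k=1}^{s_n}W_n^k(\theta).$$
The MCML criterion is
$$\frac1{s_n}\sum_{k=1}^{s_n}\prod_{i=1}^n\frac{f(Y_i,Z_i^k;\theta)}{f(Y_i,Z_i^k;\varphi)}=\frac{L_n(\theta)Q_n(\theta)}{L_n(\varphi)}.$$
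The MCML estimator $\tilde\theta_n$ is therefore any measurable maximizer of $L_nQ_n$. The hypotheses below make $L_n$ and $Q_n$ continuous on a compact set, so maximizers exist.

We write $E_\theta$ for conditional expectation given the observations, when the latent variables are drawn at the value $\theta$. For a nonnegative function $X$ of one latent vector, $E_\varphi[W_n(\theta)X]=E_\theta[X]$. In particular $E_\varphi Q_n(\theta)=1$.

### 2.2 Behavior of the exact likelihood

We assume throughout that

**(A1)** $\Theta$ is compact, the observed model is identifiable, $\log g(y;\cdot)$ is continuous, and $E\sup_\theta|\log g(Y;\theta)|<\infty$.

The uniform strong law of large numbers (Ferguson, 1996, Theorem 16(a)) states that averages of i.i.d. continuous random functions on a compact set, with an integrable envelope, converge uniformly to their mean with probability one (w.p.1). Hence
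$$\sup_{\theta\in\Theta}\left|\frac1n\log L_n(\theta)+K(\theta)\right|\to0\quad\text{w.p.1},\qquad K(\theta)\triangleq E\log\frac{g(Y;\theta_*)}{g(Y;\theta)}.\tag{1}$$
The divergence $K$ is continuous and nonnegative, and vanishes only at $\theta_*$. So $L_n$ is exponentially small, uniformly outside any neighborhood of $\theta_*$. Moreover, w.p.1, every sequence $(\theta_n)$ in $\Theta$ satisfies
$$\theta_n\to\theta_*\iff n^{-1}\log L_n(\theta_n)\to0.\tag{2}$$

## 3 A Gaussian illustration

In the example of DCMR, $(Y,Z)$ is normal with mean $(\theta,0)$, unit variances and known correlation $\tau$. Take for $\Theta$ a compact interval with $\theta_*$ in its interior, and put $a=\tau^2/(1-\tau^2)$. Once the sample mean $\bar Y_n$ lies in $\Theta$,
$$L_n(\theta)=e^{-n(\theta-\bar Y_n)^2/2},\qquad E_\varphi[W_n(\theta)^2]=e^{na(\theta-\varphi)^2}.$$
The mean error $E_\varphi|Q_n(\theta)-1|$ is at most the standard deviation of $Q_n(\theta)$, and it is always at most 2. For $s_n\ge e^{n\gamma}$ this gives
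$$L_n(\theta)\,E_\varphi|Q_n(\theta)-1|\le2\exp\left\{-\frac n2\Big[(\theta-\bar Y_n)^2+\big(\gamma-a(\theta-\varphi)^2\big)_+\Big]\right\}.$$
In the limit, the first term in the bracket vanishes only at $\theta_*$. The second is positive there if $\gamma>a(\theta_*-\varphi)^2$, which is the condition of DCMR. Thus the simulation is accurate wherever the likelihood is not negligible. Lemma 1 extends this observation to the general model.

## 4 Convergence of MCML for a fixed initial value

### 4.1 Hypotheses

Consistency requires one condition on the law of the latent variables.

**(A2)** There are constants $\alpha,\lambda>0$, a measurable function $M\ge0$ and radii $\rho(\theta)>0$ such that, for all $\theta,\theta'\in\Theta$ with $\|\theta'-\theta\|\le\rho(\theta)$,
$$|\log p(z|y;\theta')-\log p(z|y;\theta)|\le M(z,y)\,\|\theta'-\theta\|^\alpha,$$
and, for every $\theta\in\Theta$,
$$m(\theta)\triangleq E\log\int e^{\lambda M(z,Y)}p(z|Y;\theta)\,\mu(dz)<\infty.$$

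For efficiency we also use the following.

**(A3)** The radius $\rho$ can be taken constant on a neighborhood of $\theta_*$.

**(A4)** The observed model is regular. That is, $\theta_*$ is interior to $\Theta$, and near $\theta_*$ the function $\log g(y;\cdot)$ is twice differentiable, with Hessian bounded in operator norm by an integrable function $H(y)$. The score at $\theta_*$ has mean zero and positive definite covariance $I=-E\nabla_\theta^2\log g(Y;\theta_*)$.

These are all conditions under which DCMR work. (A1) is part of the hypotheses of their Theorem 4, and (A2) is their (H5). (A4) combines their (H2), part of their (H4), and their standing assumption of a regular model, on which they rely for the efficiency of $\hat\theta_n$.

The statement of (H5) does not say whether the radius may depend on $\theta$. The consistency proof of DCMR allows such dependence, and so does ours. Their efficiency proof uses a common radius near $\theta_*$, in their display (33), and (A3) makes this reading explicit. Appendix C shows that their Theorem 5 would be false if the radius were left unrestricted.

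### 4.2 Consistency and efficiency

The threshold is that of DCMR:
$$\delta\triangleq E\log\int\frac{p(z|Y;\theta_*)^2}{p(z|Y;\varphi)}\,\mu(dz)\ \ge0.$$

**Theorem 1** *Assume* (A1) *and* (A2)*, and let $n^{-1}\log s_n\to\gamma$ with $\delta<\gamma<\infty$. Then $\tilde\theta_n\to\theta_*$ w.p.1.*

**Theorem 2** *Under the hypotheses of Theorem 1 and* (A3)*, $L_n(\tilde\theta_n)\to1$ exponentially fast w.p.1. If* (A4) *also holds, then*
$$\sqrt n\,(\tilde\theta_n-\theta_*)\xrightarrow{\mathcal L}N(0,I^{-1}).$$

These statements contain Theorems 4 and 5 of DCMR. Theorem 1 needs no differentiability, and Theorem 2 does without the three domination conditions of their (H6).

## 5 Convergence of MCML for consistent initial values

Now let the simulations for sample size $n$ be drawn at a random point $\varphi_n\in\Theta$, conditionally on the observations and on the sequence $(\varphi_n)$.

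**Theorem 3** *Assume* (A1) *and* (A2)*, and let $\varphi_n\to\theta_*$ w.p.1. Then $\tilde\theta_n\to\theta_*$ w.p.1, for every sequence $s_n\ge1$.*

This contains Theorem 7 of DCMR. It dispenses with their (H10), and with their assumption that $(\varphi_n)$ is independent of the observations. The gain comes from comparing $\tilde\theta_n$ with $\varphi_n$, where $Q_n$ equals 1 exactly.

## 6 Conclusion

Consistency and efficiency of MCML both follow from a lower bound on the exact likelihood at the estimator. Weighting the simulation error by the likelihood gives such a bound directly, and uses moments of the latent variables at only two parameter values, $\theta_*$ and $\varphi$. As in DCMR, the results concern independent observations and exact simulation. We do not claim that the threshold $\delta$ is the smallest possible.

# Appendix

## A Proofs of Section 4

### A.1 Preliminaries

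Call the closed ball $B(\theta,r)=\{\theta'\in\Theta:\|\theta'-\theta\|\le r\}$ *admissible* if $\theta\in\Theta$ and $0<r\le\rho(\theta)$. Put $S_n\triangleq\sum_{i=1}^nM(Z_i,Y_i)$. On an admissible ball, (A2) gives
$$|\log W_n(\theta')-\log W_n(\theta)|\le r^\alpha S_n,\qquad\theta'\in B(\theta,r).\tag{3}$$
The next two conditional moments are products of $n$ i.i.d. factors. By the ordinary strong law, for each fixed $\theta$, w.p.1,
$$E_\theta[e^{\lambda S_n}]=e^{nm(\theta)+o(n)},\qquad E_\varphi[W_n(\theta_*)^2]=e^{n\delta+o(n)}.\tag{4}$$

Until the end of Section A.4, we fix a sequence of observations for which (1) holds and (4) holds at $\theta_*$ and $\varphi$. Only the simulations are then random. By Fubini's theorem, the almost sure conclusions about $\tilde\theta_n$ also hold unconditionally.

For random variables $X_n\ge0$ and real $x$, Markov's inequality and the Borel–Cantelli lemma give
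$$\limsup_n\frac1n\log E_\varphi X_n<x\quad\Longrightarrow\quad X_n\le e^{nx}\ \text{ for all large }n,\text{ w.p.1}.\tag{5}$$
Finally, fix $\kappa>0$ with $\lambda\kappa>\max\{m(\theta_*),\,\gamma+m(\varphi)\}$.

### A.2 The weighted simulation error

**Lemma 1** *There is $c>0$ such that, for all large $n$,*
$$\sup_{\theta\in\Theta}\ L_n(\theta)\,E_\varphi|Q_n(\theta)-1|\le e^{-cn}.$$

*Proof.* Take an admissible ball $B(\theta_*,r)$ so small that $\epsilon=r^\alpha$ satisfies
$$2\epsilon\kappa<\gamma-\delta,\qquad(\lambda-\epsilon)\kappa>m(\theta_*)\ge0.\tag{6}$$
Outside this ball, $L_n$ is uniformly exponentially small by (1), and $E_\varphi|Q_n(\theta)-1|\le2$.

Inside the ball, $L_n\le1$, and $W_n(\theta)\le W_n(\theta_*)e^{\epsilon S_n}$ by (3). Split each weight according to whether $S_n\le\kappa n$. Bound the mean absolute deviation of the first average by its standard deviation, and that of the second by twice its mean:
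$$\begin{aligned}E_\varphi|Q_n(\theta)-1|&\le\Big(s_n^{-1}E_\varphi\big[W_n(\theta)^2\mathbf 1_{\{S_n\le\kappa n\}}\big]\Big)^{1/2}+2E_\varphi\big[W_n(\theta)\mathbf 1_{\{S_n>\kappa n\}}\big]\\&\le e^{\epsilon\kappa n}\Big(s_n^{-1}E_\varphi[W_n(\theta_*)^2]\Big)^{1/2}+2e^{-(\lambda-\epsilon)\kappa n}E_{\theta_*}[e^{\lambda S_n}].\end{aligned}$$
The last line does not depend on $\theta$, and both of its terms are exponentially small by (4) and (6). □

### A.3 The exact likelihood at the MCML estimator

**Lemma 2** *For each large $n$, take a nonrandom family of $O(e^{cn/3})$ admissible balls with radii at most $r_n$. Then w.p.1, for all large $n$ for which their union contains $\hat\theta_n$ and $\tilde\theta_n$,*
$$L_n(\tilde\theta_n)\ge\exp(-2\kappa nr_n^\alpha)-2e^{-cn/2}.\tag{7}$$

*Proof.* By (4), $\sum_ke^{\lambda S_n^k}$ has mean $e^{n(\gamma+m(\varphi))+o(n)}$. So (5), with $x=\lambda\kappa$, gives $\max_kS_n^k\le\kappa n$ for large $n$. By (3), two values of $W_n^k$ on the same ball then differ by a factor of at most $e^{\omega_n}$, where $\omega_n=2\kappa nr_n^\alpha$. The same holds for the average $Q_n$.

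In each ball choose a point where $L_n$ is largest, and let $G_n$ be the set of chosen points. Put
$$\Delta_n\triangleq\sum_{\theta\in G_n}L_n(\theta)\,|Q_n(\theta)-1|.$$
Since $G_n$ does not depend on the simulations, Lemma 1 gives $E_\varphi\Delta_n=O(e^{-2cn/3})$. By (5), $\Delta_n\le e^{-cn/2}$ for large $n$.

Let $\theta'$ be the point chosen in a ball containing $\hat\theta_n$, and $\theta''$ the point chosen in a ball containing $\tilde\theta_n$. Then $L_n(\theta')=1$ and $L_n(\tilde\theta_n)\le L_n(\theta'')$. As $\tilde\theta_n$ maximizes $L_nQ_n$,
$$1-\Delta_n\le L_n(\theta')Q_n(\theta')\le L_n(\tilde\theta_n)Q_n(\tilde\theta_n)\le e^{\omega_n}L_n(\tilde\theta_n)Q_n(\theta'')\le e^{\omega_n}\big(L_n(\tilde\theta_n)+\Delta_n\big).$$
Hence $L_n(\tilde\theta_n)\ge e^{-\omega_n}-2\Delta_n$, which proves (7). □

### A.4 Consistency and near-maximization

*Proof.* (Theorem 1) Fix $r>0$ with $2\kappa r^\alpha<c/2$. By compactness, finitely many admissible balls of radius at most $r$ cover $\Theta$. With this cover, (7) gives $\liminf_n n^{-1}\log L_n(\tilde\theta_n)\ge-2\kappa r^\alpha$ w.p.1. Let $r\to0$ along a sequence and apply (2). □

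*Proof.* (Theorem 2, first assertion) The neighborhood in (A3) contains $\hat\theta_n$ and $\tilde\theta_n$ for large $n$, by (2) and Theorem 1. Cover it by $O(r_n^{-d})$ balls centered in it, of radius $r_n=e^{-cn/(3d)}$. These balls are admissible for large $n$, so (7) gives
$$1-L_n(\tilde\theta_n)\le2\kappa ne^{-\alpha cn/(3d)}+2e^{-cn/2}.\qquad\square$$

### A.5 Efficiency

What remains is the classical argument for a consistent near-maximizer of the exact likelihood. It does not involve the simulations, and we include it for completeness.

*Proof.* (Theorem 2, second assertion) Put $\xi_n\triangleq n^{-1/2}I^{-1}\nabla_\theta\log g_n(\theta_*)$. By (A4), $\xi_n\xrightarrow{\mathcal L}N(0,I^{-1})$, and $\xi_n=o(\sqrt n)$ w.p.1.

Let $R(y,h)$ be the remainder in the second-order Taylor expansion of $\log g(y;\theta_*+h)$ at $h=0$. For small $\eta$, the function $\sup_{0<\|h\|\le\eta}|R(y,h)|/\|h\|^2$ is at most $H(y)$, and it decreases to 0 as $\eta\downarrow0$. Its mean therefore tends to 0. Apply the strong law to it along a sequence $\eta\downarrow0$, and to the Hessian at $\theta_*$. It follows that w.p.1, for every sequence $u_n=o(\sqrt n)$,
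$$\log\frac{g_n(\theta_*+u_n/\sqrt n)}{g_n(\theta_*)}=u_n^TI\xi_n-\tfrac12u_n^TIu_n+o(1)\|u_n\|^2.$$
Use this for $u_n=\sqrt n(\tilde\theta_n-\theta_*)$ and for $\xi_n$, and subtract:
$$\log L_n(\tilde\theta_n)\le\log\frac{g_n(\tilde\theta_n)}{g_n(\theta_*+\xi_n/\sqrt n)}=-\tfrac12(u_n-\xi_n)^TI(u_n-\xi_n)+o(1)\big(\|u_n-\xi_n\|^2+\|\xi_n\|^2\big).$$
The left side tends to 0 and $I$ is positive definite, so $\|u_n-\xi_n\|^2=o(1)(1+\|\xi_n\|^2)$ w.p.1. Thus $u_n-\xi_n\to0$ in probability, and $u_n\xrightarrow{\mathcal L}N(0,I^{-1})$. □

**Remark.** The proof in DCMR also uses a Hölder condition on the Hessian at $\theta_*$, with integrable constant, and obtains $\sqrt n(\tilde\theta_n-\hat\theta_n)\to0$ w.p.1. Under that condition the strong law gives $-n^{-1}\nabla_\theta^2\log g_n(\theta_n)\to I$ whenever $\theta_n\to\theta_*$. Expanding at $\hat\theta_n$, as they do,
$$\log L_n(\tilde\theta_n)=-\tfrac n2(\tilde\theta_n-\hat\theta_n)^T(I+o(1))(\tilde\theta_n-\hat\theta_n).$$
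By Theorem 2, $\tilde\theta_n-\hat\theta_n$ is then exponentially small w.p.1.

## B Proofs of Section 5

*Proof.* (Theorem 3) We condition on the observations and on $(\varphi_n)$, so that (5) holds with $E_{\varphi_n}$ in place of $E_\varphi$. The first step condenses the argument of Lemmas 4 and 5 of DCMR.

Fix $\epsilon>0$. Cover $\Theta$ by finitely many admissible balls $B(\theta_j,r_j)$ with $r_j^\alpha\le\lambda$ and $r_j^\alpha m(\theta_j)<\lambda\epsilon$. By (3) and Jensen's inequality,
$$E_{\varphi_n}\Big[\sup_\Theta Q_n\Big]\le\sum_jE_{\theta_j}\big[e^{r_j^\alpha S_n}\big]\le\sum_j\big(E_{\theta_j}[e^{\lambda S_n}]\big)^{r_j^\alpha/\lambda}.$$
By the first part of (4) at the points $\theta_j$, and by (5), $\sup_\Theta Q_n\le e^{n\epsilon}$ for large $n$, w.p.1. Since $Q_n(\varphi_n)=1$,
$$e^{n\epsilon}L_n(\tilde\theta_n)\ge L_n(\tilde\theta_n)Q_n(\tilde\theta_n)\ge L_n(\varphi_n)=e^{o(n)},$$
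where the equality follows from (2). Let $\epsilon\to0$ along a sequence and apply (2) again. □

## C The role of the common radius

This appendix is not used in the proofs above. It justifies our reading of (H5) in Section 4.1.

**Proposition 1** *There is a regular identifiable model satisfying* (H1)–(H6) *of DCMR, with a radius in* (H5) *that depends on $\theta$, for which $\delta=0$ and yet, with $s_n=\lceil e^n\rceil$, $\sqrt n\|\tilde\theta_n-\theta_*\|\to\infty$ in probability.*

*Proof.* Given an open ball $B\subset\mathbb R^3$ and an integer $T$, we first construct $v:(0,1]\times\mathbb R^3\to[0,1]$ such that:

- $v(u,\theta)$ is a step function of $u$, and is smooth in $\theta$ with support in $B$;
- $\int v\,du\le1/2$ and $\int\|\nabla_\theta v\|^2du\le1$ for every $\theta$;
- for any $u_1,\dots,u_T$, some $\theta\in B$ satisfies $v(u_t,\theta)=1$ for all $t$.

Place in $B$ smooth bumps $\chi_1,\dots,\chi_N$ with values in $[0,1]$, disjoint supports and gradients $O(N^{1/3})$. Let each equal 1 on a small ball, its plateau. Put $v_1(u,\theta)=\chi_{\lceil Nu\rceil}(\theta)$. Then $\int v_1\,du\le1/N$ and $\int\|\nabla_\theta v_1\|^2du=O(N^{-1/3})$, so both can be made arbitrarily small. Repeat the construction inside every plateau to get $v_2$, inside every new plateau to get $v_3$, and so on.

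Set $v=1-\prod_{t\le T}(1-v_t)$. The integral bounds follow from $v\le\sum_tv_t$ and $\|\nabla_\theta v\|\le\sum_t\|\nabla_\theta v_t\|$, if enough bumps are used at each level. The points $u_1,\dots,u_T$ select nested plateaus, and any $\theta$ in the last one has the third property.

Now let $\Theta$ be the closed unit ball of $\mathbb R^3$, let $Y\sim N(\theta,\mathrm{Id})$, and take $\theta_*=\varphi=0$, so that $\delta=0$. Put $j_n=\lceil\frac18\log_4n\rceil$. For $j\ge1$, construct $v^{(j)}$ as above, with a ball $B_j\subset\{4^{-j}<\|\theta\|<2\cdot4^{-j}\}$ and $T=\max\{ns_n:j_n=j\}$. Let $Z=(J,U)\in\{1,2,\dots\}\times(0,1]$ be independent of $Y$, with density
$$p(j,u;\theta)=2^{-j}\left[1+2^{-j}\left(v^{(j)}(u,\theta)-\int_0^1v^{(j)}(w,\theta)\,dw\right)\right].$$

We check the hypotheses. For all $z$ and $\theta$,
$$|\log p(z;\theta)-\log p(z;0)|\le2\|\theta\|^{1/2}.\tag{8}$$
Near any $\theta\ne0$, each derivative of $\log p$ is bounded uniformly in $z$. Hence (H5) holds with $\alpha=1/2$, $M=2$ and a radius depending on $\theta$. The ratio $p(z;\theta)/p(z;0)$ lies in $[1/2,3/2]$, which gives (H6). These bounds also give the fixed-sample hypotheses of Theorems 1 and 2 of DCMR once $\bar Y_n$ is a nonzero interior point, hence for large $n$.

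The conditions on $g$ are immediate. The rest of (H1) asks for Hölder bounds at 0 on $\log\int p(z;\theta)^2/p(z;0)\,\mu(dz)$, and on the first two moments of $\nabla_\theta\log p$ under the density proportional to that integrand. These quantities vanish outside the balls $B_j$ and are $O(2^{-j})=O(\|\theta\|^{1/2})$ on $B_j$, as required.

Finally, take $j=j_n$, so that $n^{-1/8}/4\le4^{-j}\le n^{-1/8}$. Choose $\theta'\in B_j$ at which $v^{(j)}$ equals 1 for all $ns_n$ simulated values of $U$. Each simulated coordinate with $J=j$ contributes a factor of at least $1+2^{-j-1}$ to its weight at $\theta'$, and the others contribute 1. By Chebyshev's inequality, with probability tending to one, a fraction at least $2^{-j-1}$ of all coordinates have $J=j$. Concavity of the logarithm then gives
$$\log Q_n(\theta')\ge n2^{-j-1}\log(1+2^{-j-1})\ge n^{7/8}/32.$$
Also $-\log L_n(\theta')\le n\|\theta'-\bar Y_n\|^2/2=O_P(n^{3/4})$. By (8), with probability tending to one,
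$$2n\|\tilde\theta_n\|^{1/2}\ge\log\big(L_n(\tilde\theta_n)Q_n(\tilde\theta_n)\big)\ge\log\big(L_n(\theta')Q_n(\theta')\big)\ge n^{7/8}/64.$$
So $\|\tilde\theta_n\|\ge128^{-2}n^{-1/4}$ with probability tending to one. □
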